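# The Primal-Dual Ratio Is Optimal for Silent Self-Stabilizing Vertex Cover with Short Broadcasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Emek, Gil, and Harlev (OPODIS 2022) used linear programming duality to design self-stabilizing approximation algorithms, including a $2(1+\varepsilon)$-approximation for vertex cover. Their algorithms are *silent*: after convergence, no variable changes. We show that no silent algorithm with short broadcast messages improves the factor 2 by a constant. For every fixed $\varepsilon\in(0,1)$ we prove the following.

- A silent self-stabilizing $(2-\varepsilon)$-approximation for vertex cover, in which each node sends the same message to all its neighbors, needs messages of $n^{\Omega(1/\log\log n)}$ bits. This holds on unweighted graphs, even with identifiers, randomization, unbounded local computation, and unbounded convergence time.
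- The same bound holds for the proof size of $(2-\varepsilon)$-approximate proof labeling schemes. It also holds for the product of runtime and message size of deterministic $(2-\varepsilon)$-approximations in the broadcast congested clique.
- In the model of the first item, $O(\log\log n)$ bits suffice for ratio $2+\varepsilon$.

The lower bounds are unconditional. All three statements extend to $f$-uniform hypergraphs, with any fixed $f\ge 2$ in place of 2.

**Keywords and phrases** self-stabilization, vertex cover, proof labeling schemes, lower bounds

## 1 Introduction

A self-stabilizing algorithm must recover from an arbitrary initial state. If the algorithm is silent, then the messages that it repeats after convergence have to prove that its output is good. Otherwise, a fault could leave the network resting on a bad output forever.

Emek, Gil, and Harlev [15] take this proof to be a feasible dual solution of a linear program. Such a proof is easy to check locally, but it cannot certify a ratio below the integrality gap, which is 2 for vertex cover. It is natural to ask whether another kind of proof does better. Hardness of approximation does not answer this question, because the nodes have unbounded computational power. Locality does not answer it either, because convergence may take arbitrarily long. Indeed, with long enough messages the nodes can agree on the whole graph and output an optimal cover.

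We answer the question for broadcast communication, which includes the classical state model of self-stabilization. Every constant ratio below 2 requires messages of $n^{\Omega(1/\log\log n)}$ bits (Theorem 4.1). On unweighted graphs, every constant ratio above 2 is achieved by a primal-dual algorithm with $O(\log\log n)$ bits (Theorem 4.9). Thus, for silent algorithms with polylogarithmic broadcasts, the approximation threshold equals the integrality gap. To our knowledge, no unconditional superlogarithmic lower bound on the proof size was known for ratios close to 2.

The restriction to broadcast matters. The vertex cover algorithm of [15] sends a different dual value over each edge, which is why we supply a broadcast counterpart. Our lower bound does not cover algorithms that send an unrelated $O(\log n)$-bit message over every edge.

### 1.1 Model

Fix an integer $f\ge2$. The input is a connected $f$-uniform hypergraph $G$ with node set $[n]=\{1,\dots,n\}$; the case $f=2$ is that of graphs. Two nodes are *neighbors* if they share an edge, and $E(v)$ is the set of edges containing $v$. A *vertex cover* is a set of nodes that meets every edge, and $\mathrm{vc}(G)$ is the minimum size of one. The local input of $v$ consists of $n$, the identifier $v$, and $E(v)$, including the identifiers of the members of each edge.

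A *broadcast algorithm* runs in synchronous rounds. In each round, every node sends one message, determined by its state and local input, to all its neighbors. It then chooses a new state from its state, its local input, the received messages, and possibly coin tosses. The state determines an output bit, indicating membership in the cover. The *message size* is the maximum length of a message. Memory and computation are unrestricted. The state model is the special case in which the message is the entire state.

A global state is *silent* if, with probability 1, no node changes its state in the next round. A *silent self-stabilizing $\alpha$-approximation* reaches, from every global state and with probability 1, a silent global state whose output is an $\alpha$-approximate cover. Since it may be started anywhere, the output of *every* silent global state must be $\alpha$-approximate.

In an *$\alpha$-approximate proof labeling scheme* ($\alpha$-APLS) [11, 14], each node holds an output bit and receives a label from a prover. The node accepts or rejects based on its local input and on the bits and labels of itself and its neighbors. If the bits form an optimal cover, some labels must make all nodes accept. If they do not form an $\alpha$-approximate cover, no labels may do so. The *proof size* is the maximum label length.

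### 1.2 Related Work

The cost of silence was first studied by Dolev, Gouda, and Schneider [13]. Proof labeling schemes are due to Korman, Kutten, and Peleg [19], and Blin, Fraigniaud, and Patt-Shamir [6] related them to silent algorithms in both directions. Blin, Dubois, and Feuilloley [5] gave silent minimum spanning tree algorithms that trade space for approximation.

For exact vertex cover, near-quadratic lower bounds are known for CONGEST rounds [10] and for proof size [2]. They come from two-party reductions, whose limitations for approximation are discussed in [2]. Emek and Gil [14] developed general methods for constructing APLSs. Their impossibility results for NP-hard problems concern polynomial-time verifiers and rest on complexity assumptions. Censor-Hillel [9] recently obtained a $(1+\varepsilon)$-approximation in $O(n\log n/\varepsilon)$ CONGEST rounds. The round lower bound reported there for constant ratios below 2 is $\Omega(\log n)$.

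The factor 2 is known to be optimal in other settings. Khot and Regev [18] proved this for polynomial time under the unique games conjecture, and a recent preprint [20] gives NP-hardness. Bazzi et al. [3] proved it for linear programs of polynomial size. For one-way protocols between two parties that split the edges, Derakhshan, Ghasemi, and Rajaraman [12] showed that beating $3/2$ takes $n^{1+\Omega(1/\log\log n)}$ bits. These results do not bound the labels of computationally unbounded nodes that see all their incident edges.

Our proof borrows three ideas. The hypergraph of Section 4.2 is a variant of the Borsuk graph, analyzed through concentration of measure as in Bollobás and Erdős [7]. The use of exponentially many nearly orthogonal directions comes from the Ruzsa–Szemerédi graphs of [16, 17]. Passing from a set to its Hamming neighborhood is the blowing-up method of Ahlswede, Gács, and Körner [1]. The main new ingredients are the product construction and the hybrid argument of Section 4.3.

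## 2 Preliminaries

**Concentration of Measure.** We write $\|\cdot\|$ for the Euclidean norm and $d_H$ for Hamming distance. Besides Hoeffding's inequality, we use two standard facts.

▶ **Fact 2.1.** *Let $Z$ be uniform in $[-1,1]^k$ and let $A$ be a closed set with $\Pr[Z\in A]\ge e^{-C}$. Then the expected Euclidean distance from $Z$ to $A$ is at most $\sqrt{2C}$.*

▶ **Fact 2.2.** *Let $Z$ have $k$ independent coordinates with finite ranges, and let $\Pr[Z\in A]\ge e^{-C}$. Then $\mathbb E\,d_H(Z,A)\le\sqrt{kC/2}$.*

To derive them, let $F$ be the distance to $A$ and bound $\Pr[F=0]$ by a lower tail inequality. Gaussian concentration [8, Theorem 5.6] gives $\Pr[F=0]\le e^{-(\mathbb EF)^2/2}$ in the first case, since the uniform measure on the cube is a 1-Lipschitz image of the standard Gaussian measure. The bounded differences inequality [8, Theorem 6.2] gives $\Pr[F=0]\le e^{-2(\mathbb EF)^2/k}$ in the second.

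**Verifiers.** A *$b$-bit labeling* is a vector $\Lambda\in(\{0,1\}^b)^n$. A *verifier* consists of an arbitrary predicate $\mathtt{Ver}_v(\Lambda,E(v))$ for each $v\in[n]$. We say that $G$ *accepts* $\Lambda$ if all $n$ predicates hold. Note that each node sees the labels of all nodes.

## 3 Our Technique

We outline the proof for $f=2$. The goal is to find one labeling that is accepted both by a graph with $\mathrm{vc}\approx n$ and by a graph with $\mathrm{vc}\approx n/2$. The difficulty is that any change to an edge is seen by both of its endpoints.

We start with a base graph $\Gamma$ on $q$ vertices that has no large independent set. It comes with $r=q^{\Omega(1/\log\log q)}$ two-colorings, each defined on almost all vertices, such that each edge is monochromatic in only $O(1)$ of them. We place a copy of $\Gamma$ on every axis-parallel line of the grid $\mathbb Z_q^t$, where $t$ is a large constant.

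Next, we delete some edges. For each coloring and each direction, every node holds a symbol in $\{0,1,*\}$. A monochromatic edge survives only if it joins a 0 to a 1. On each line, the surviving monochromatic edges of a coloring can therefore be covered in two ways: by the 0s or by the 1s. If the symbols in different directions are unrelated, these covers cannot be made to overlap much, and $\mathrm{vc}\approx n$. If instead one small set of nodes is a cover of this kind on every line, then removing it leaves an almost bipartite graph.

We pass from the first situation to the second, one direction at a time. Once the symbols of direction $h$ are fixed, the hyperplanes orthogonal to that direction decide independently whether to accept. Each hyperplane meets each line of direction $h$ only once, so it cannot tell whether that direction has been aligned with the small set. Concentration of measure then yields accepted instances close to aligned ones. This works whenever the labels are shorter than a small constant times $r$.

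## 4 Results

### 4.1 Ratios Below the Integrality Gap

▶ **Theorem 4.1.** *For every integer $f\ge2$ and every $\varepsilon\in(0,1)$, there is $c>0$ such that the following hold for vertex cover in connected unweighted $f$-uniform hypergraphs, for all sufficiently large $n$.*

1. *Every silent self-stabilizing $(f-\varepsilon)$-approximation broadcast algorithm, deterministic or randomized, has message size at least $n^{c/\log\log n}$.*
2. *Every $(f-\varepsilon)$-APLS has proof size at least $n^{c/\log\log n}$.*
3. *Every deterministic $(f-\varepsilon)$-approximation broadcast algorithm with runtime $R$ and message size $B$ satisfies $RB\ge n^{c/\log\log n}$. This holds even without faults and even if every message is heard by all nodes.*

The theorem follows from the next lemma, which we prove in Sections 4.2 and 4.3. Given $\delta$, call a connected $f$-uniform hypergraph on $[n]$ *heavy* if $\mathrm{vc}\ge(1-3\delta)n$, and *light* if $\mathrm{vc}\le(1/f+5\delta)n$.

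▶ **Lemma 4.2.** *For every $f\ge2$ and $\delta\in(0,1/4)$, there is $c'>0$ such that the following holds for all sufficiently large $n$ and all $1\le b\le n^{c'/\log\log n}$. Fix a verifier, and suppose that every heavy $G$ is assigned a $b$-bit labeling $\Lambda_G$ that it accepts. Then there are a heavy $G$ and a light $G'$ such that $G'$ accepts $\Lambda_G$.*

**Proof of Theorem 4.1.** Choose $\delta\in(0,1/4)$ with $(1-3\delta)/(1/f+5\delta)>f-\varepsilon$, and let $c=c'/2$. In each part we define a verifier and labelings $\Lambda_G$ that include the output bits of a cover of $G$. If the stated bound fails, these labels can be padded to a common length of at most $n^{c'/\log\log n}$. Lemma 4.2 then gives a light $G'$ that accepts a labeling with at least $(1-3\delta)n$ output bits equal to 1. It therefore suffices to check that acceptance forces the output to be $(f-\varepsilon)$-approximate.

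For part 1, take a silent global state on $G$ and label each node with its message and output bit. A node accepts if it has *some* state that produces this message and bit, and that it keeps with probability 1 upon receiving the messages in its neighbors' labels. If all nodes of $G'$ accept, these states form a silent global state of $G'$, so the output is $(f-\varepsilon)$-approximate.

For part 2, label each node with its bit in an optimal cover and with its APLS label, and use the verifier of the scheme.

For part 3, label each node with its $R$ messages and its output bit. A node accepts if these are what the algorithm prescribes, given its local input and the messages in the other labels. By induction on the rounds, an accepted labeling describes the true execution. ◀

### 4.2 The Base Hypergraph

A *partial coloring* maps vertices to $\mathbb Z_f\cup\{\bot\}$, where $\bot$ means uncolored. It *conflicts* with an edge $e$ if it colors all vertices of $e$ and some color does not appear on $e$.

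▶ **Lemma 4.3.** *For every $f\ge2$ and $\delta\in(0,1/4)$, there are an integer $m$ and a constant $c_0>0$ with the following property. For all sufficiently large $q$, there are an $f$-uniform hypergraph $\Gamma$ on $q$ vertices and partial colorings $\chi_1,\dots,\chi_r$, with $r\ge q^{c_0/\log\log q}$, such that:*

- *(a) every set of at least $\delta q$ vertices contains an edge;*
- *(b) every $\chi_j$ leaves at most $\delta q$ vertices uncolored;*
- *(c) every edge conflicts with at most $m$ of the colorings.*

**Proof.** Set
$$D=2f\sqrt{2\ln(2/\delta)}+1,\qquad \theta=\frac{\delta}{2f^2},\qquad m=\left\lceil \frac{2fD^2}{\theta^2}\right\rceil .$$
Let $d$ be the largest integer with $d^{fd}\le\delta q/2$. Then $d=\Theta(\log q/\log\log q)$.

*Vertices and edges.* Divide $Q=[-1,1]^{fd}$ into $d^{fd}$ closed cubes of side $2/d$, and let $P$ be the set of their centers. Every point of a cube is within distance $\sqrt{f/d}\le1$ of its center. Write a point of $Q$ as $z=(z^k)_{k\in\mathbb Z_f}$ with $z^k\in\mathbb R^d$, and let $S$ be the cyclic shift $(Sz)^k=z^{k-1}$. Distinct points $z_0,\dots,z_{f-1}\in P$ form an edge if some $w\in Q$ satisfies $\|z_i-S^iw\|\le D$ for all $i$.

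Let $I\subseteq P$ with $|I|\ge\delta|P|/2$, and let $A$ be the union of its cubes. Choose $w$ uniformly from $Q$, so that each $S^iw$ is uniform too. By Fact 2.1 and Markov's inequality, $S^iw$ is farther than $D-1$ from $A$ with probability at most $1/(2f)$. So with probability at least $1/2$, every $S^iw$ is within distance $D$ of some $z_i\in I$. By the law of large numbers, the points $S^iw$ are pairwise more than $2D$ apart with probability $1-o(1)$, and then the $z_i$ are distinct. Hence $I$ contains an edge.

*Colorings.* Let $r=\lfloor e^{d/(4m^2)}\rfloor$. Two random vectors in $\{\pm1/\sqrt d\}^d$ have inner product exceeding $1/m$ in absolute value with probability at most $2e^{-d/(2m^2)}$. By a union bound, there are $u_1,\dots,u_r$ in this set with $|\langle u_j,u_{j'}\rangle|\le1/m$ for all $j\ne j'$. Define $\chi_j(z)=k$ if
$$\langle z^k,u_j\rangle>\langle z^{k'},u_j\rangle+2\theta\quad\text{for all }k'\ne k,$$
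and $\chi_j(z)=\bot$ if there is no such $k$.

For uniform $z\in P$ and $k\ne k'$, the distribution of $\langle z^k-z^{k'},u_j\rangle$ does not depend on $j$. As $d\to\infty$, it converges to a centered normal distribution of variance $2/3$, whose density is below $1/2$. For large $d$, it therefore lies in $[-2\theta,2\theta]$ with probability at most $2\theta$. A union bound over the pairs $\{k,k'\}$ shows that $\chi_j$ leaves at most an $f^2\theta=\delta/2$ fraction of $P$ uncolored.

*Conflicts.* Consider an edge $\{z_0,\dots,z_{f-1}\}$ with witness $w$. Put $\xi_{i,k}=z_i^k-w^{k-i}$, so that $\sum_{i,k}\|\xi_{i,k}\|^2\le fD^2$. Suppose that $\chi_j$ colors the whole edge and that $|\langle\xi_{i,k},u_j\rangle|\le\theta$ for all $i,k$. Then, for every $i$, the index $\chi_j(z_i)-i$ is the unique maximizer of $k\mapsto\langle w^k,u_j\rangle$. This maximizer does not depend on $i$, so all colors appear on the edge.

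Consequently, every conflicting $\chi_j$ satisfies $\sum_{i,k}\langle\xi_{i,k},u_j\rangle^2>\theta^2$. Suppose that $J$ is a set of $m$ conflicting indices. The Gram matrix of $(u_j)_{j\in J}$ has norm at most 2, and hence
$$m\theta^2<\sum_{i,k}\sum_{j\in J}\langle\xi_{i,k},u_j\rangle^2\le 2fD^2 .$$
This contradicts the choice of $m$.

Finally, let $\Gamma$ consist of $\lfloor q/|P|\rfloor$ disjoint copies of this colored hypergraph, padded to $q$ vertices with isolated uncolored ones. There are fewer than $\delta q/2$ padding vertices, so (b) and (c) hold. A set of at least $\delta q$ vertices has density at least $\delta/2$ in some copy, which gives (a). ◀

### 4.3 Fooling a Verifier

We now prove Lemma 4.2. Take $m$ from Lemma 4.3 and set
$$\kappa=(\delta/2)^{2m},\qquad t=\lceil f/(\delta\kappa)\rceil,\qquad q=\lfloor (n-1)^{1/t}\rfloor .$$
Let $\Gamma,\chi_1,\dots,\chi_r$ be as in that lemma, and identify the vertices of $\Gamma$ with $\mathbb Z_q$.

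**Overview of the construction.** Identify $q^t$ of the nodes with $X=\mathbb Z_q^t$, and call the others *hubs*. For large $n$, the number of hubs is between 1 and $\delta n$.

For a direction $a\in[t]$, an *$a$-line* is a set of $q$ nodes of $X$ that agree outside coordinate $a$. The $a$-line through $x$ is denoted by $\ell_a(x)$. An *$a$-slice* is a set $\{x\in X:x_a=v\}$ with $v\in\mathbb Z_q$. The map $\pi(x)=x_1+\dots+x_t$ sends every line bijectively onto the vertices of $\Gamma$.

A *table* $\omega$ has $N=q^tr$ *entries* $\omega_{x,j}\in\{0,1,*\}^t$, indexed by $(x,j)\in X\times[r]$. Its *layer $a$* is the collection of the *symbols* $\omega_{x,j}(a)$ over all $(x,j)$. The hypergraph $G(\omega)$ has two kinds of edges:

- Every $f$-set that contains a hub is an edge. In particular, $G(\omega)$ is connected.
- An $f$-set $e$ contained in an $a$-line is an edge if $\pi(e)$ is an edge of $\Gamma$ and, for every $\chi_j$ conflicting with $\pi(e)$, both 0 and 1 occur among the symbols $\omega_{x,j}(a)$, $x\in e$.

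A *key* $\sigma$ assigns a bit $\sigma_{\ell,j}$ to every line $\ell$ and every $j\in[r]$. For $0\le h\le t$, the distribution $\mu_{h,\sigma}$ generates the entries of a table independently. Entry $(x,j)$ is generated as follows.

1. Draw a bit $M_{x,j}$ that equals 1 with probability $\delta$. If it does, the entry is *marked*.
2. Independently for each $a\in[t]$, declare symbol $a$ *active*, with probability 1 if the entry is marked and with probability $\delta/(1-\delta)$ otherwise.
3. Set every inactive symbol to $*$. Set an active symbol $a$ to $M_{x,j}\oplus\sigma_{\ell_a(x),j}$ if $a\le h$, and to a fresh uniform bit if $a>h$.

The distribution $\mu_0=\mu_{0,\sigma}$ does not depend on the key. A symbol is active and marked with probability $\delta$, and active and unmarked with probability $\delta$. Hence, under every $\mu_{h,\sigma}$,
$$\text{each symbol equals } 0,\,1,\,* \text{ with probabilities } \delta,\ \delta,\ 1-2\delta. \tag{1}$$

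**Analysis.** The first two claims describe the two ends of this sequence of distributions.

▷ **Claim 4.4.** If $\omega\sim\mu_0$, then $G(\omega)$ is heavy with probability at least $1/2$.

*Proof.* Condition on the marks. All symbols are now independent, and each takes each of the values 0 and 1 with probability at least $\delta/2$.

Fix $I\subseteq X$ with $|I|\ge2\delta q^t$. For every line $\ell$, choose a maximal family of disjoint $f$-subsets of $I\cap\ell$ that $\pi$ maps to edges of $\Gamma$. By Lemma 4.3(a), it misses fewer than $\delta q$ nodes of $I\cap\ell$. The $q^{t-1}$ lines of each direction thus supply at least $\delta q^t/f$ sets.

By Lemma 4.3(c), fixing the values of at most $2m$ symbols makes such a set an edge of $G(\omega)$. So each is an edge with probability at least $\kappa$. These events are independent, because sets of one direction are disjoint and different directions use different layers. Hence $I$ contains no edge with probability at most $\exp(-\kappa t\delta q^t/f)\le e^{-q^t}$.

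There are at most $2^{q^t}$ choices of $I$, so with probability at least $1/2$ every such $I$ contains an edge. In that case, a cover omits at most $2\delta q^t$ nodes of $X$ and at most $\delta n$ hubs. ◁

▷ **Claim 4.5.** Let $\omega$ be generated by an outcome of $\mu_{t,\sigma}$ with at most $2\delta N$ marked entries. If $\omega'$ differs from $\omega$ in at most $\delta N$ entries, then $G(\omega')$ is light.

*Proof.* By averaging, there is $j\in[r]$ for which the set
$$W=\{x\in X: M_{x,j}=1\ \text{ or }\ \omega'_{x,j}\ne\omega_{x,j}\}$$
has size at most $3\delta q^t$. Color each $x\in X$ by $\chi_j(\pi(x))$. Let $U$ consist of the hubs, the set $W$, the uncolored nodes, and a smallest color class. By Lemma 4.3(b), $|U|\le(1/f+5\delta)n$.

Suppose that an edge $e$ of $G(\omega')$ avoids $U$. Then $e$ lies in an $a$-line $\ell$ for some $a$, and $\chi_j$ conflicts with $\pi(e)$. Since $e$ avoids $W$, every symbol $\omega'_{x,j}(a)$ with $x\in e$ is either $*$ or $\sigma_{\ell,j}$. So 0 and 1 do not both occur, a contradiction. ◁

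Next, we isolate the one property of verifiers that we need. Given a direction $a$, let $\omega^v$ denote the entries $\omega_{x,j}$ with $x_a=v$. Call a set $\mathcal A$ of tables *sliceable* if, for every direction $a$ and every value $\beta$ of layer $a$, the tables in $\mathcal A$ whose layer $a$ equals $\beta$ form a Cartesian product $\prod_{v\in\mathbb Z_q}A_v$. Here $A_v$ is a set of values of $\omega^v$.

We identify $\{0,1,*\}$ with $\mathbb Z_3$, so that tables can be added. Hamming distances between tables count entries.

▶ **Observation 4.6.** *For every labeling $\Lambda$, the set $\mathcal A_\Lambda=\{\omega: G(\omega)\text{ accepts }\Lambda\}$ is sliceable. Every translate of a sliceable set is sliceable.*

*Proof.* The edges containing a hub do not depend on $\omega$. The other edges at $x\in X$ are determined by the restrictions of layer $a'$ to $\ell_{a'}(x)$, for $a'\in[t]$. For $a'\ne a$, this line lies in the $a$-slice of $x$. So once layer $a$ is fixed, the decision of $x$ depends only on $\omega^{x_a}$. The second statement holds because a translation acts on each symbol separately. ◀

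The next claim says that a single slice cannot notice one step of the sequence, even if it sees the entire layer being changed.

▷ **Claim 4.7.** Fix $h\in[t]$ and a key $\sigma$. Obtain $\sigma'$ from $\sigma$ by resampling the bits of all $h$-lines uniformly and independently. Let $\mu=\mu_{h-1,\sigma}$ and $\nu=\mathbb E_{\sigma'}\,\mu_{h,\sigma'}$, and let $\beta$ denote layer $h$. For every $h$-slice $v$, the pair $(\beta,\omega^v)$ has the same distribution under $\mu$ and under $\nu$.

*Proof.* The entries are independent under $\mu$ and under each $\mu_{h,\sigma'}$. By (1), the part of $\beta$ outside slice $v$ has the same distribution in all these cases. It is therefore independent of $\omega^v$ under both $\mu$ and $\nu$. The rest of $\beta$ is part of $\omega^v$, so it remains to compare the distributions of $\omega^v$.

The slice meets each $h$-line in exactly one node. Thus its entries use distinct resampled bits $\sigma'_{\ell_h(x),j}$. Within the slice, the bits $M_{x,j}\oplus\sigma'_{\ell_h(x),j}$ are therefore uniform, mutually independent, and independent of the marks, the activity choices, and the other layers. They can serve as the fresh bits that $\mu$ uses in layer $h$. All other layers are generated by the same rule under $\mu$ and $\nu$. ◁

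We can now carry a large sliceable set from one distribution to the next.

▷ **Claim 4.8.** There is $\gamma^*\in(0,1)$, depending only on $t$, such that the following holds whenever $1/N\le\gamma\le\gamma^*$ and $h\in[t]$. If $\mathcal A$ is sliceable and $\mu_{h-1,\sigma}(\mathcal A)\ge e^{-\gamma N}$, then there are a key $\sigma'$ and a table $s$ with at most $\gamma^{1/3}N$ nonzero entries such that
$$\mu_{h,\sigma'}(\mathcal A+s)\ge e^{-\gamma^{1/3}N}.$$

*Proof.* Put $\lambda=2\sqrt\gamma$. Choose $\gamma^*$ so small that every $0<\gamma\le\gamma^*$ satisfies
$$\lambda\le\gamma^{1/3}\qquad\text{and}\qquad 3\gamma+\lambda\ln(3^te/\lambda)\le\gamma^{1/3}. \tag{2}$$

Use the notation of Claim 4.7. Call a value $\beta$ of layer $h$ *good* if $\mu(\mathcal A\mid\beta)\ge e^{-\gamma N}/2$. The other values contribute at most $e^{-\gamma N}/2$ to $\mu(\mathcal A)$. So $\beta$ is good with probability at least $e^{-\gamma N}/2$ under $\mu$, and hence under $\nu$.

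Fix a good $\beta$, and let $\prod_vA_v$ be the corresponding part of $\mathcal A$. Conditioning on $\beta$ constrains each entry separately, so the entries remain independent under $\mu$. Writing $\mu(\omega^v\in A_v\mid\beta)=e^{-C_v}$, we get
$$\sum_vC_v\le\gamma N+\ln2\le2\gamma N .$$
Replacing each $\omega^v$ by a nearest element of $A_v$ produces a table in $\mathcal A$. Each slice has $N/q$ entries. By Claim 4.7, Fact 2.2, and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E_\nu[d_H(\omega,\mathcal A)\mid\beta]
&\le\sum_v\mathbb E_\nu[d_H(\omega^v,A_v)\mid\beta]
=\sum_v\mathbb E_\mu[d_H(\omega^v,A_v)\mid\beta]\\
&\le\sum_v\sqrt{\frac{NC_v}{2q}}
\le\sqrt{\frac N2\sum_vC_v}\le\sqrt\gamma\,N .
\end{aligned}
$$
Applying Markov's inequality and summing over the good values of $\beta$ gives
$$\nu\big(d_H(\omega,\mathcal A)\le\lambda N\big)\ge e^{-\gamma N}/4\ge e^{-3\gamma N}.$$

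This event is the union of the sets $\mathcal A+s$ over all tables $s$ with at most $\lambda N$ nonzero entries. There are at most $(3^te/\lambda)^{\lambda N}$ such tables. By (2), one of them satisfies $\nu(\mathcal A+s)\ge e^{-\gamma^{1/3}N}$. Since $\nu$ is an average of the distributions $\mu_{h,\sigma'}$, the same bound holds for some $\sigma'$. ◁

**Proof of Lemma 4.2.** Let $\gamma_t=\min\{\gamma^*,\delta/t,\delta^2\}$, and let $\gamma_{h-1}=\gamma_h^3$ for $h=t,\dots,1$. These constants depend only on $f$ and $\delta$. Since $q\ge n^{1/t}/2$ and $r\ge q^{c_0/\log\log q}$, we can choose $c'>0$ such that $b\le\gamma_0r/4$ for all large $n$. We may also assume that $\gamma_0\ge1/N$ and $N\ge nr/2$.

There are $2^{nb}$ labelings. By Claim 4.4, there is a heavy $G$ whose labeling $\Lambda=\Lambda_G$ satisfies
$$\mu_0(\mathcal A_\Lambda)\ge2^{-nb-1}\ge e^{-\gamma_0N}.$$

Apply Claim 4.8 for $h=1,\dots,t$ with $\gamma=\gamma_{h-1}$, starting from $\mathcal A_\Lambda$ and continuing with the translate produced by the previous step. All these sets are sliceable by Observation 4.6. We obtain a key $\sigma$ and a table $s$, with at most $t\gamma_tN\le\delta N$ nonzero entries, such that
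$$\mu_{t,\sigma}(\mathcal A_\Lambda+s)\ge e^{-\delta^2N}.$$

By Hoeffding's inequality, more than $2\delta N$ entries are marked with probability at most $e^{-2\delta^2N}$. So some outcome of $\mu_{t,\sigma}$ has at most $2\delta N$ marked entries and generates a table $\omega\in\mathcal A_\Lambda+s$. The hypergraph $G'=G(\omega-s)$ accepts $\Lambda$, and it is light by Claim 4.5. ◀

### 4.4 Ratios Above the Integrality Gap

To show that the ratio in Theorem 4.1 is tight in the same model, we give a primal-dual broadcast algorithm. It encodes the dual solution by node levels, a standard device (see, e.g., [4]), and it handles positive node weights $w$.

We assume that the nodes know a bound $\Delta\ge4$ on $|E(v)|$. As in [15], we also assume that they know their neighbors' weights; otherwise, each node appends its weight to its message.

▶ **Theorem 4.9.** *Under these assumptions, for every $\varepsilon\in(0,1)$ there is a deterministic silent self-stabilizing $f(1+\varepsilon)$-approximation broadcast algorithm for minimum weight vertex cover. It converges in $O(\log\Delta/\varepsilon)$ rounds, and its states and messages have $O(\log\log\Delta+\log(1/\varepsilon))$ bits.*

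For unweighted inputs and fixed $f$ and $\varepsilon$, taking $\Delta=n^f$ gives $O(\log\log n)$ bits in the model of Section 1.1.

**Overview of the algorithm.** Let $K=\lceil\log_{1+\varepsilon}\Delta\rceil$ and $w_e=\min_{u\in e}w(u)$. The state and the message of $v$ are a level $\mathrm{lev}(v)\in\{0,\dots,K,\infty\}$. In each round, $v$ computes, for $0\le i\le K$,
$$\mathrm{load}_v(i)=\sum_{e\in E(v)}\frac{w_e}{\Delta}\,(1+\varepsilon)^{\min\{i,\ \min_{u\in e\setminus\{v\}}\mathrm{lev}(u)\}} .$$
It sets its level to the least $i$ with $\mathrm{load}_v(i)\ge w(v)/(1+\varepsilon)$, or to $\infty$ if there is none. The nodes of finite level form the output.

**Proof of Theorem 4.9.** The function $\mathrm{load}_v$ is nondecreasing. So whether the new level of $v$ is at most $i$ depends only on the predicates "$\mathrm{lev}(u)\le i'$" with $i'<i$. By induction, no predicate "$\mathrm{lev}(v)\le i$" changes after round $i+1$. The global state is thus silent after $K+1$ rounds.

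Consider a silent global state. If all nodes of an edge had level $\infty$, its lightest node $v$ would have $\mathrm{load}_v(K)\ge w(v)$, a contradiction. Hence the output $U$ is a cover.

Define $y_e=(w_e/\Delta)(1+\varepsilon)^{\min_{u\in e}\mathrm{lev}(u)}$ and $Y_v=\sum_{e\in E(v)}y_e$. There are three cases.

- If $\mathrm{lev}(v)=0$, then $Y_v=\mathrm{load}_v(0)\le w(v)$.
- If $\mathrm{lev}(v)=i\in[K]$, then $Y_v=\mathrm{load}_v(i)\le(1+\varepsilon)\,\mathrm{load}_v(i-1)<w(v)$.
- If $\mathrm{lev}(v)=\infty$, then $Y_v=\mathrm{load}_v(K)<w(v)$.

So $\mathbf y$ is dual feasible, and $\sum_ey_e$ is at most the weight of any cover. Every $v\in U$ has $w(v)\le(1+\varepsilon)Y_v$, which gives $w(U)\le f(1+\varepsilon)\sum_ey_e$. ◀

## 5 Discussion

For vertex cover, no polylogarithmic node labels certify a constant ratio below the integrality gap. In this sense, the primal-dual approach of [15] attains the best ratio available to silent algorithms with short broadcasts.

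Three questions remain open here. The first is whether the threshold persists when every edge carries its own $O(\log n)$-bit message. The second is whether it persists for randomized algorithms that are not silent and may err with small probability. The third is the true label size below the threshold. Section 4.3 gives a bound of $\Omega(r)$ from any base hypergraph satisfying (a)–(c) with constant $m$, so a base hypergraph with $r=q^{\Omega(1)}$ would make the bounds of Theorem 4.1 polynomial.

## References

1. R. Ahlswede, P. Gács, and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 34, 1976.
2. N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz. Hardness of distributed optimization. In *PODC*, 2019.
3. A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson. No small linear program approximates vertex cover within a factor $2-\epsilon$. *Math. Oper. Res.*, 44(1), 2019.
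4. S. Bhattacharya, M. Henzinger, and G. F. Italiano. Deterministic fully dynamic data structures for vertex cover and matching. In *SODA*, 2015.
5. L. Blin, S. Dubois, and L. Feuilloley. Silent MST approximation for tiny memory. arXiv:1905.08565.
6. L. Blin, P. Fraigniaud, and B. Patt-Shamir. On proof-labeling schemes versus silent self-stabilizing algorithms. In *SSS*, 2014.
7. B. Bollobás and P. Erdős. On a Ramsey–Turán type problem. *J. Combin. Theory Ser. B*, 21, 1976.
8. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
9. K. Censor-Hillel. A near-linear $(1+\epsilon)$-approximation for MVC in Congest. arXiv:2612.31242.
10. K. Censor-Hillel, S. Khoury, and A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. In *DISC*, 2017.
11. K. Censor-Hillel, A. Paz, and M. Perry. Approximate proof-labeling schemes. *Theor. Comput. Sci.*, 811, 2020.
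12. M. Derakhshan, A. Ghasemi, and R. Rajaraman. One-way communication complexity of minimum vertex cover in general graphs. arXiv:2505.00164.
13. S. Dolev, M. G. Gouda, and M. Schneider. Memory requirements for silent stabilization. *Acta Informatica*, 36, 1999.
14. Y. Emek and Y. Gil. Twenty-two new approximate proof labeling schemes. In *DISC*, 2020. arXiv:2007.14307.
15. Y. Emek, Y. Gil, and N. Harlev. Design of self-stabilizing approximation algorithms via a primal-dual approach. In *OPODIS*, 2022.
16. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.
17. A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.
18. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 74(3), 2008.
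19. A. Korman, S. Kutten, and D. Peleg. Proof labeling schemes. *Distributed Computing*, 22(4), 2010.
20. OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
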